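# The exact mixing rate for asymptotic optimality of generalized $C_L$ in regression with dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrews (1991) proved that generalized $C_L$ ($GC_L$) is asymptotically optimal under independent heteroskedastic errors and conjectured an extension to correlated errors. We determine how far the extension goes under polynomial strong mixing. Let the mixing coefficients be $O(k^{-a})$, let the error tails be $O(x^{-q})$ with $q>2$, and let the covariance matrix be known, with eigenvalues bounded away from zero. Then $GC_L$ is optimal for all uniformly bounded classes of linear estimators satisfying Li's summability condition with exponent $m\ge1$ if and only if $1/a+2/q\le1/(m+1)$. It is optimal for all nested and additive series regressions with diverging minimal total risk if and only if $1/a+2/q<1$. Outside these ranges there are problems in which every selection rule fails, although the errors are stationary and uncorrelated and their law is known. The main tool is a Fuk–Nagaev inequality for arbitrary quadratic forms in strongly mixing variables.

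## 1. Introduction

Consider the regression model

$$y_i=\mu_i+e_i,\qquad i=1,\dots,n,$$

in which $\mu=(\mu_1,\dots,\mu_n)'$ is nonrandom and $e=(e_1,\dots,e_n)'$ has mean zero and covariance matrix $\Omega$. The candidate estimators of $\mu$ are $M_n(h)y$, where the matrices $M_n(h)$ are nonrandom and $h$ ranges over a finite set $\mathscr H_n$. Loss and risk are

$$L_n(h)=n^{-1}\|\mu-M_n(h)y\|^2,\qquad R_n(h)=\mathrm EL_n(h).$$

A rule $\hat h$ is called *asymptotically optimal* if

$$\frac{L_n(\hat h)}{\inf_hL_n(h)}\xrightarrow{p}1\qquad\text{and}\qquad\frac{R_n(\hat h)}{\inf_hR_n(h)}\xrightarrow{p}1.\tag{1.1}$$

Li (1987) and Andrews (1991) give conditions for (1.1) when the errors are independent. Andrews (1991, section 6) conjectures that the result for $GC_L$ survives correlation. He notes that the proof does not carry over directly, because it uses Whittle's (1960) moment inequality for quadratic forms in independent variables. We prove the conjecture for strongly mixing errors, and we show that no selection rule can tolerate a slower polynomial mixing rate than $GC_L$ does.

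The examples are numbered as in Andrews (1991).

*Examples 1 and 2. Nested model selection and series estimation.* The matrix $M_n(h)$ is the orthogonal projection onto the first $h$ members of a list of linearly independent regressors.

*Example 3. Additive interactive regression.* There are $D$ lists of regressors, with $D$ fixed. For $h=(h_1,\dots,h_D)$, the matrix $M_n(h)$ projects onto the span of the first $h_j$ members of list $j$, $j=1,\dots,D$. These regressors are linearly independent when $h\in\mathscr H_n$. Examples 1 and 2 are the case $D=1$.

*Example 4. Nearest-neighbor estimation.* Row $i$ of $M_n(h)$ puts nonincreasing weights, summing to one, on the $h$ design points nearest to the $i$th.

We study two criteria. The $GC_L$ choice $\hat h_M$ minimizes

$$n^{-1}\|y-M_n(h)y\|^2+2n^{-1}\operatorname{tr}M_n(h)\Omega.\tag{1.2}$$

The cross-validation (CV) choice $\hat h_c$ minimizes $n^{-1}\|y-\tilde M_n(h)y\|^2$, where $\tilde M_n(h)$ is the matrix of the delete-one predictor and has zero diagonal.

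Let $\alpha(k)$ be the supremum of $|\Pr(E\cap E')-\Pr(E)\Pr(E')|$ over $t$, $E\in\sigma(e_i:i\le t)$ and $E'\in\sigma(e_i:i\ge t+k)$. Our assumption on the errors is that, for finite constants $a>0$, $q>2$ and $K$ not depending on $n$,

$$\alpha(k)\le Kk^{-a}\quad(k\ge1),\qquad \sup_i\Pr(|e_i|>x)\le Kx^{-q}\quad(x>0).\tag{M.1}$$

Stationarity is not required, and bounded $q$th moments imply the tail condition. The results depend on $(a,q)$ through the index $s$ defined by

$$\frac1s=\frac1a+\frac2q.\tag{1.3}$$

To interpret $s$, note that (M.1) allows the errors to spend a fraction $u$ of the time in runs of length $u^{-1/a}$ and height $u^{-1/q}$. The sum of squares over such a run is $u^{-1/s}$.

Earlier work on selection and averaging with correlated errors has mostly used Gaussian or linear-process structure [see Zhang, Wan and Zou (2013), Cheng, Ing and Yu (2015), and Caron, Dedecker and Michel (2021)]. Findley and Wei (1993) bound moments of quadratic forms in linear processes. Xiao and Wu (2012) bound tails of banded forms under a functional dependence condition.

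Three results are closest to our inequality. Yaskov (2015) bounds the variance of an arbitrary quadratic form under a covariance condition that (M.1) implies when $s>2$. That bound handles Li's condition with $m=1$ only. Rio (2017, chapter 6) gives a Fuk–Nagaev inequality for sums of strongly mixing variables. Baraud (2000) obtains the tail exponent $q/2$ for nonnegative quadratic forms in iid variables. We know of no earlier bound with the exact tail exponent for arbitrary quadratic forms under strong mixing, and of no matching lower bound for (1.1).

Section 2 gives the inequality and the results for $GC_L$. Section 3 treats CV when the errors are dependent but uncorrelated. Section 4 gives the lower bounds, section 5 summarizes, and section 6 contains the proofs.

## 2. Generalized $C_L$

For a matrix, $\|\cdot\|$ is the largest singular value and $\|\cdot\|_F$ is the Frobenius norm. The following inequality takes the place of Whittle's.

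**Theorem 2.1.** *Suppose (M.1) holds with $s\ge2$, and let $\kappa>0$. There is a constant $C=C(a,q,K,\kappa)$ such that, for all $n$, all $n\times n$ matrices $A$ and all $x>0$,*

$$\Pr\big(|e'Ae-\operatorname{tr}A\Omega|>x\big)\le C\left(\frac{\|A\|_F^2}{x^2}\right)^{\kappa}+C\,\frac{\|A\|_F^2\,\|A\|^{s-2}}{x^{s}}.\tag{2.1}$$

*Remark.* Taking $\kappa=s/2$ and integrating gives Whittle's inequality, $\mathrm E|e'Ae-\operatorname{tr}A\Omega|^p\le C\|A\|_F^p$, for every $0<p<s$. The end of section 6 shows that it can fail for every $p>s$. Thus the exponent $s$ in (2.1) is exact.

For the selection problem we use the conditions

$$\text{the smallest eigenvalue of }\Omega\text{ is at least }c_0>0\text{ for all }n,\tag{M.2}$$

$$\limsup_{n\to\infty}\ \sup_{h\in\mathscr H_n}\|M_n(h)\|<\infty,\tag{A.1}$$

$$\sum_{h\in\mathscr H_n}(nR_n(h))^{-m}\to0.\tag{A.3}$$

Conditions (A.1) and (A.3) are Li's, except that $m$ need not be an integer. For diagonal $\Omega$, (M.2) is Andrews' lower bound on the variances.

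**Theorem 2.2.** *Suppose (M.1), (M.2), (A.1) and (A.3) hold, with $m\ge1$ and $s\ge m+1$. Then $\hat h_M$ is asymptotically optimal.*

*Remark.* Li's argument applies Whittle's inequality with $p=2m$. It therefore cannot reach the range $m+1\le s<2m$. With the $4m$ moments that Li and Andrews assume, $s<2m$ at every polynomial mixing rate. Theorem 2.2 nevertheless applies when $m>1$ and $a\ge2m(m+1)/(m-1)$.

*Examples 1–3 (cont.).* Here the ordering of the models permits more dependence, and (A.3) can be replaced by

$$\inf_{h\in\mathscr H_n}nR_n(h)\to\infty.\tag{A.3$'$}$$

**Theorem 2.3.** *In Examples 1–3, suppose (M.1) holds with $s>1$, and suppose (M.2) and (A.3′) hold. Then $\hat h_M$ is asymptotically optimal.*

*Remarks.* (1) The condition $s>1$ is $a>q/(q-2)$, the usual mixing condition for the central limit theorem. It does not involve $D$. Andrews (1991) assumes independence and $4(D+1)$ moments.

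(2) In Theorem 2.3 one may replace $\Omega$ in (1.2) by any $\hat\Omega$ with $\|\hat\Omega-\Omega\|\xrightarrow{p}0$, since $|\operatorname{tr}M_n(h)(\hat\Omega-\Omega)|\le\|\hat\Omega-\Omega\|\,nR_n(h)/c_0$.

## 3. Cross-validation

Suppose the errors are uncorrelated but possibly dependent, as they are under conditional heteroskedasticity. Then $\operatorname{tr}\tilde M_n(h)\Omega=0$, so CV is $GC_L$ for the delete-one estimators. This is the reduction used by Li and Andrews. Let $\tilde R_n(h)$ be the risk of $\tilde M_n(h)y$. We use their condition

$$\tilde R_n(h_n)/R_n(h_n)\to1\quad\text{whenever }R_n(h_n)\to0\text{ or }\tilde R_n(h_n)\to0.\tag{A.10}$$

**Theorem 3.1.** *Suppose $\Omega$ is diagonal. Then $\hat h_c$ is asymptotically optimal in each of the following cases.*

*(a) The assumptions of Theorem 2.2 hold for both $\{M_n(h)\}$ and $\{\tilde M_n(h)\}$, $\inf_hR_n(h)\to0$, and (A.10) holds.*

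*(b) The assumptions of Theorem 2.3 hold, and the largest diagonal element of $M_n(h)$ tends to zero uniformly over $\mathscr H_n$.*

## 4. Lower bounds

In this section a rule may be randomized and may use the law of the errors.

**Theorem 4.1.** *Let $a>0$ and $q>2$ satisfy $s\ge1$. There exist a strictly stationary error sequence satisfying (M.1) with $\Omega=\sigma^2I_n$, $\sigma^2>0$, a set $\mathscr M$ of mean sequences $(\mu_1,\mu_2,\dots)$, and classes $\{M_n(h)\}$ of orthogonal projections with the following properties.*

*(a) Condition (A.3′) holds for every member of $\mathscr M$. If $s>1$, then also*

$$\sum_{h\in\mathscr H_n}(nR_n(h))^{-(s-1)}=O(1),$$

*so that (A.3) holds for every $m>s-1$. If $s=1$, the projections are nested as in Example 1.*

*(b) For every rule $\hat h$ there is a member of $\mathscr M$ for which*

$$\limsup_{n\to\infty}\Pr\left(\frac{L_n(\hat h)}{\inf_hL_n(h)}\ge\frac54\ \text{ and }\ \frac{R_n(\hat h)}{\inf_hR_n(h)}\ge\frac54\right)>0.$$

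For $s\ge2$, Theorem 2.2 gives optimality when the sum in (a) tends to zero. Theorem 4.1 shows that boundedness of the same sum is not enough for any rule.

**Corollary 4.1.** *Fix $a>0$ and $q>2$, and consider errors satisfying (M.1) and (M.2).*

*(a) For $m\ge1$, $GC_L$ is asymptotically optimal in every problem satisfying (A.1) and (A.3) if and only if $s\ge m+1$.*

*(b) $GC_L$ is asymptotically optimal in every instance of Examples 1–3 satisfying (A.3′) if and only if $s>1$.*

*When the inequality on $s$ fails, no rule guarantees either half of (1.1).*

*Remark.* The errors in Theorem 4.1 contain rare long pulses that cannot be distinguished from a pulse in the mean. Rare long excursions are the standard source of lower bounds for mixing sums [see Rio (2017, chapter 9)], and Herrndorf (1983) constructed uncorrelated mixing sequences that violate the central limit theorem. Our construction balances two pulse shapes across dyadic scales so that all autocovariances cancel.

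## 5. Summary of results for Examples 1–4

In Examples 1–3, under (M.2) and (A.3′), the exact requirement for $GC_L$ is $a>q/(q-2)$. It is also the exact requirement for CV when the errors are uncorrelated and the leverages vanish, because the counterexample has both properties.

In Example 4, Theorem 2.2 applies when $s\ge2$, (M.2) and (A.1) hold, and $n^{1-1/(s-1)}\inf_hR_n(h)\to\infty$. We do not claim that this condition is necessary for nearest-neighbor estimators in particular.

Two limitations should be noted. We do not construct an estimator of a general nondiagonal $\Omega$. Also, the mean sequences in Theorem 4.1 need not be bounded. None of the sufficient conditions above requires bounded means.

## 6. Proofs

We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on the constants in the assumptions and on fixed exponents such as $\kappa$.

### 6.1. Two tools

For a random element $\xi$ of a Euclidean space, put $[\xi]_p=\sup_{x>0}x\Pr(\|\xi\|>x)^{1/p}$, and let $[\xi]_\infty$ be the essential supremum of $\|\xi\|$. We use two elementary facts. First, $[\,\|\xi\|\,\|\eta\|\,]_p\lesssim[\xi]_{p_1}[\eta]_{p_2}$ when $1/p=1/p_1+1/p_2$. Second, $\mathrm E\|\xi\|1_E\lesssim[\xi]_p\Pr(E)^{1-1/p}$ when $p>1$.

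The first tool is Rio's covariance inequality, in the Hilbert space version of Merlevède, Peligrad and Utev (1997, Lemma 2). If the strong mixing coefficient between $\xi$ and $\eta$ is at most $\alpha$, then $|\mathrm E\langle\xi,\eta\rangle-\langle\mathrm E\xi,\mathrm E\eta\rangle|$ is at most an absolute constant times $\int_0^\alpha Q_{\|\xi\|}Q_{\|\eta\|}$. Here $Q$ denotes the upper quantile function. Hence, for $1/p_1+1/p_2<1$ and in any dimension,

$$|\mathrm E\langle\xi,\eta\rangle-\langle\mathrm E\xi,\mathrm E\eta\rangle|\lesssim\alpha^{1-1/p_1-1/p_2}[\xi]_{p_1}[\eta]_{p_2}.\tag{6.1}$$

The second tool is Theorem 3.4 of Pinelis (1994). If Hilbert-valued martingale differences $U_j$ satisfy $\|U_j\|\le t$ and $\sum_j\mathrm E_{j-1}\|U_j\|^2\le v$, then

$$\Pr\Big(\Big\|\sum_jU_j\Big\|>w\Big)\le2\,(\exp(1)\,v/(wt))^{w/t}.$$

**Lemma 6.1.** *Let $U_j$ be square-integrable martingale differences in a Euclidean space, and let $V=\sum_j\mathrm E_{j-1}\|U_j\|^2$. For all $t,v,w>0$,*

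$$\Pr\Big(\Big\|\sum_jU_j\Big\|>3w\Big)\le2\Big(\frac{2v}{wt}\Big)^{w/(2t)}+\frac{\mathrm EV1\{V>v\}+\sum_j\mathrm E\|U_j\|^21\{\|U_j\|>t\}}{w^2}.$$

*Proof.* Let $U_j^*$ be $U_j1\{\|U_j\|\le t\}$ minus its conditional mean. Let $V_j$ be the $j$th partial sum of $V$, which is predictable. Split $U_j$ into $U_j^*1\{V_j\le v\}$, $U_j^*1\{V_j>v\}$ and $U_j-U_j^*$. Apply Pinelis' inequality to the first martingale and Chebyshev's inequality to the other two. □

If $V\le V'+V''$ with $V',V''\ge0$, then

$$\mathrm EV1\{V>v\}\le2\mathrm EV'1\{V'>v/2\}+2\mathrm EV''.\tag{6.2}$$

### 6.2. Truncation and blocking

Assume (M.1) with $s>1$. Note that $a>s$ and $q>2s$. For a level $T\ge1$, put

$$u=T^{-s},\qquad\tau=u^{-1/q},\qquad\ell=\lceil u^{-1/a}\rceil,$$

so that $\ell\tau^2\le2T$. Let $\bar e_i$ be $e_i1\{|e_i|\le\tau\}$ minus its mean, and let $\tilde e_i=e_i-\bar e_i$. Both sequences satisfy (M.1) with a constant independent of $T$.

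We have $\Pr(|e_i|>\tau)\lesssim u$, and the subtracted mean is $O(u^{1-1/q})$. Consequently, if $Z$ is a product of $p-1$ variables with $[\cdot]_q\lesssim1$, and $p<q$, then

$$\mathrm E|\tilde e_iZ|\lesssim u^{1-p/q}.\tag{6.3}$$

Divide $\{1,\dots,n\}$ into consecutive blocks of length $\ell$, the last possibly shorter. The letters $b$ and $c$ index blocks. Let $z_b$ be the part of $\bar e$ in block $b$, so that $\|z_b\|^2\le8T$. Let $\mathscr F_b$ be generated by the errors in blocks $1,\dots,b$, and let it be trivial for $b\le0$. For $k\ge1$, the mixing coefficient between $\mathscr F_b$ and the blocks from $b+1+k$ onward is at most $Kuk^{-a}$.

Define

$$g_b=\mathrm E(z_b\mid\mathscr F_{b-2}),\qquad d_b=z_b-g_b.$$

Stacking the blocks gives $e=\tilde e+g+d$. The $d_b$ are martingale differences along the even blocks, and also along the odd blocks.

**Lemma 6.2.** *The covariance matrices of $e$, $\bar e$ and $d$ have norms $\lesssim1$. Those of $\tilde e$ and $g$ have norms $\lesssim T^{1-s}$.*

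*Proof.* By (6.1), covariances of $e$, $\bar e$ or $\tilde e$ at lag $k$ are $\lesssim(1+k)^{-a(1-2/q)}$. This is summable because $s>1$. For $\tilde e$ they are also $\lesssim u^{1-2/q}$ by (6.3). Its absolute row sums are therefore $\lesssim\ell u^{1-2/q}\lesssim Tu$.

For a fixed vector $v$ and $b\le c$, (6.1) gives

$$|\mathrm E(v_b'g_b)(v_c'g_c)|=|\mathrm E(v_b'g_b)(v_c'z_c)|\lesssim Tu(1+c-b)^{-a}\|v_b\|\,\|v_c\|.$$

Summing gives the bound for $g$. The bound for $d=\bar e-g$ follows. □

Put $\Delta_b=\|\mathrm E(z_bz_b'\mid\mathscr F_{b-2})-\mathrm Ez_bz_b'\|_F$. Then

$$\mathrm E(d_bd_b'\mid\mathscr F_{b-2})\preceq(C+\Delta_b)I.\tag{6.4}$$

Moreover, for any $\mathscr F_{b-2}$-measurable $Z\ge0$,

$$\mathrm E\|g_b\|\lesssim T^{1/2}u,\qquad\mathrm E\Delta_b\lesssim Tu,\qquad\mathrm E\Delta_bZ\lesssim T^{2-s}[Z]_s.\tag{6.5}$$

For the last bound, apply (6.1) with $\eta=z_bz_b'$ and with $\xi$ equal to $Z$ times the matrix of unit Frobenius norm in the direction of $\mathrm E(\eta\mid\mathscr F_{b-2})-\mathrm E\eta$. The first two bounds follow in the same way, with $p_1=p_2=\infty$.

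**Lemma 6.3.** *For every $\kappa>1$, every matrix $B$ with $n$ columns and every $x>0$,*

$$\Pr(\|Be\|^2>x)\le x^{-1}\mathrm E\|Be\|^21\{\|Be\|^2>x\}\lesssim\Big(\frac{\|B\|_F^2}{x}\Big)^\kappa+\frac{\|B\|_F^2\|B\|^{2s-2}}{x^s}.$$

*In particular, $[Be]_{2s}\lesssim\|B\|_F$. The same bounds hold for $\bar e$.*

*Proof.* It is enough to bound the probability, since integration then bounds the expectation. Normalize $\|B\|=1$ and put $F=\|B\|_F^2\ge1$. Take $T=\delta x$ for a small constant $\delta$. We may assume $x\ge C_0F$, with $C_0$ large in terms of $\delta$.

By Lemma 6.2 and Markov's inequality,

$$\Pr(\|B(\tilde e+g)\|^2>x/4)\lesssim Fx^{-s}.$$

The vector $Bd$ is a sum of two martingales whose increments are bounded by $t=2(8T)^{1/2}$. By (6.4) and (6.5), each has $V\le CF+V''$ with $\mathrm EV''\lesssim FT^{1-s}$.

Apply Lemma 6.1 and (6.2) with $w=x^{1/2}/12$ and $v=2CF$. For small $\delta$ the exponent $w/(2t)$ exceeds $\kappa$, and the resulting bound is $\lesssim(F/x)^\kappa+Fx^{-s}$. The bound on $[Be]_{2s}$ follows by taking $\kappa=s$. □

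**Lemma 6.4.** *If $s\ge2$, then $\operatorname{var}(e'Ae)\lesssim\|A\|_F^2$, and the same holds for $\bar e$. If $s>2$, then*

$$\operatorname{var}(e'Ae-\bar e'A\bar e)\lesssim\|A\|_F^2\,T^{2-s}.$$

*Proof.* Take $A$ symmetric. Each form is $\xi'A\eta$, where $(\xi,\eta)$ is $(e,e)$, $(\bar e,\bar e)$ or $(\tilde e,e+\bar e)$. Expanding in cumulants gives

$$\operatorname{var}(\xi'A\eta)\le2\|A\|_F^2\|\operatorname{cov}\xi\|\,\|\operatorname{cov}\eta\|+\sum_{i,j,k,l}|A_{ij}A_{kl}|\,|\operatorname{cum}(\xi_i,\eta_j,\xi_k,\eta_l)|.$$

Lemma 6.2 handles the first term.

If $\{i,j,k,l\}$ has diameter $w>0$, it splits into two sets separated by a gap of at least $w/3$. The cumulant is a sum of at most four terms, each a covariance across this gap times a bounded factor. By (6.1),

$$|\operatorname{cum}|\lesssim(1+w)^{-a(1-4/q)}.\tag{6.6}$$

This also holds for $w=0$.

When $s\ge2$ we have $a(1-4/q)\ge2$. Put $p=|i-j|$ and $p'=|k-l|$, so that $3w\ge p+p'+|k-i|$. Then

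$$\sum_{k,l}(1+w)^{-2}(1+p')^{-1/2}\lesssim\sum_{p'\ge0}(1+p+p')^{-1}(1+p')^{-1/2}\lesssim(1+p)^{-1/2}.$$

The Schur test with weights $(1+|i-j|)^{-1/2}$ proves the first assertion.

For $\xi=\tilde e$, the cumulant is also $\lesssim u^{1-4/q}$ by (6.3). For fixed $(i,j)$, there are $O((1+w)^2)$ pairs $(k,l)$ for which the diameter is at most $w$. If $s>2$, then $a(1-4/q)>2$. Using (6.6) for $w>\ell$, the sum of the absolute cumulants over $(k,l)$ is therefore $\lesssim\ell^2u^{1-4/q}\lesssim T^{2-s}$. The unweighted Schur test proves the second assertion. □

### 6.3. Proof of Theorem 2.1

For $s=2$, use Lemma 6.4 and Chebyshev's inequality. Now let $s>2$. Take $A$ symmetric with $\|A\|=1$, and put $F=\|A\|_F^2\ge1$. Set $T=\delta x$, where $\delta\le1/2$ is small in terms of $\kappa$. We may assume $x^2\ge C_0F$, with $C_0$ large in terms of $\delta$.

It suffices to split the centered form into a bounded number of terms, each of which exceeds $3x$ in absolute value with probability

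$$\lesssim(F/x^2)^\kappa+Fx^{-s}.\tag{6.7}$$

A centered term with variance $\lesssim FT^{2-s}$ qualifies. By Lemma 6.4, we may therefore replace $e$ by $\bar e$.

Let $A_{bc}$ be the blocks of $A$, and let $F_b=\sum_c\|A_{bc}\|_F^2$. Then $\sum_bF_b=F$. Each row of $A$ has norm at most one, so $F_b\le\ell\le x$. Define

$$Y_b=z_b'A_{bb}z_b+2z_b'A_{b,b-1}z_{b-1},\qquad W_b=\sum_{c\le b-2}A_{bc}z_c,$$

with $z_0=0$. Then

$$\bar e'A\bar e=\sum_bY_b+2\sum_bg_b'W_b+2\sum_bd_b'W_b.\tag{6.8}$$

By Lemma 6.3, $W_b$ and each of its subsums satisfy $[\cdot]_{2s}\lesssim F_b^{1/2}$. We take the three sums in turn.

*Step 1: the first sum.* Let $X_b=Y_b-\mathrm EY_b$ and $\lambda_b=\min(1,F_b^{1/2})$. Then $|X_b|\lesssim T\lambda_b$, and $\mathrm EX_b^2\lesssim F_b$ by Lemma 6.4. Put $G_b=\mathrm E(X_b\mid\mathscr F_{b-3})$. For $b\le c$, (6.1) gives

$$|\mathrm EG_bG_c|=|\mathrm EG_bX_c|\lesssim T^2\lambda_b\lambda_c\,u(1+c-b)^{-a}.$$

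Hence $\operatorname{var}(\sum_bG_b)\lesssim FT^{2-s}$.

Along each residue class modulo 3, the variables $X_b-G_b$ are martingale differences bounded by $t=CT$. Their conditional variances are at most

$$\mathrm EX_b^2+|\mathrm E(X_b^2\mid\mathscr F_{b-3})-\mathrm EX_b^2|.$$

The second term has mean $\lesssim T^2\lambda_b^2u$ by (6.1). Thus $V\le CF+V''$ with $\mathrm EV''\lesssim FT^{2-s}$. Lemma 6.1 and (6.2), with $w=x$ and $v=2CF$, give (6.7) for small $\delta$.

*Step 2: the second sum.* Put $S_b=g_b'W_b-\mathrm Eg_b'W_b$. It is $\mathscr F_{b-2}$-measurable, and $[S_b]_{2s}\lesssim(TF_b)^{1/2}$. For $b\le c$,

$$\mathrm ES_bS_c=\mathrm ES_b\,z_c'W_c.$$

Split $W_c=W_c^-+W_c^+$, where $W_c^-$ contains the blocks numbered at most $\lceil(b+c)/2\rceil-2$. If $b=c$, then $W_c^+=0$.

Apply (6.1) to the pair $(S_bW_c^-,\,z_c)$ with exponents $(s,\infty)$. Apply it also to the pair $(S_b,\,z_c'W_c^+)$ with exponents $(2s,2s)$. In each pair one member has mean zero, and the mixing coefficient is $\lesssim u(1+c-b)^{-a}$. Therefore

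$$|\mathrm ES_bS_c|\lesssim T(F_bF_c)^{1/2}\big(u(1+c-b)^{-a}\big)^{1-1/s}.$$

Since $a(1-1/s)>s-1>1$, summation gives $\operatorname{var}(\sum_bS_b)\lesssim FT^{2-s}$.

*Step 3: the conditional variance of the third sum.* Put $U_b=d_b'W_b$. We apply Lemma 6.1 separately to the even and odd blocks, with

$$w=x,\qquad v=xF^{1/2},\qquad t=2(8Tx)^{1/2}.$$

The first term of that lemma is $\lesssim(F/x^2)^\kappa$ for small $\delta$.

Let $\Gamma$ be obtained from $A$ by keeping only the blocks $A_{bc}$ with $c\le b-2$. By (6.4) and (6.5),

$$V\le C\|\Gamma\bar e\|^2+V'',\qquad V''=\sum_b\Delta_b\|W_b\|^2,\qquad\mathrm EV''\lesssim FT^{2-s}.$$

We claim that $\|\Gamma\|^2\le8F^{1/2}$. Divide the rows of $A$ into at most $2F^{1/2}$ consecutive groups, each with squared Frobenius norm at most $2F^{1/2}$. In each group, the columns that $\Gamma$ retains in the group's first row form a rectangular submatrix of $A$, whose norm is at most one. These submatrices together have norm at most $(2F^{1/2})^{1/2}$. The remaining entries of $\Gamma$ occupy disjoint rows and disjoint columns in different groups, so they obey the same bound. This proves the claim.

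Lemma 6.3, with $2\kappa$ in place of $\kappa$, and (6.2) now give

$$\mathrm EV1\{V>v\}\lesssim v(F/v)^{2\kappa}+F(F^{1/2}/v)^{s-1}+FT^{2-s}\lesssim x^2(F/x^2)^\kappa+Fx^{2-s}.$$

*Step 4: the large increments of the third sum.* It remains to prove

$$\mathrm EU_b^21\{|U_b|>t\}\lesssim F_bx^{2-s}.\tag{6.9}$$

Fix an integer $k>s$, and put $\gamma=1/(k+1)$ and $\kappa'=1+s/\gamma$. We have $U_b^2\le32T\|W_b\|^2$. In particular, $|U_b|>t$ implies $\|W_b\|^2>x$.

If $F_b\le x^{1-\gamma}$, Lemma 6.3 bounds the left side of (6.9) by a constant times

$$x^2\{(F_b/x)^{\kappa'}+F_bx^{-s}\}\lesssim F_bx^{2-s}.$$

Suppose instead that $x^{1-\gamma}<F_b\le x$. By the same lemma, the event $\|W_b\|^2>x^{1+\gamma}$ contributes at most a constant times

$$x^{2+\gamma}\{x^{-\gamma\kappa'}+F_bx^{-s(1+\gamma)}\}\lesssim F_bx^{2-s}.$$

For the complementary event, put $W=W_b1\{\|W_b\|^2\le x^{1+\gamma}\}$. A fixed unit vector $f$ satisfies $[f'z_b]_{2s}\lesssim1$ and $(f'z_b)^2\le8T$, so $\mathrm E(f'z_b)^{2k}\lesssim T^{k-s}$. Now apply (6.1) to the bounded tensors $W^{\otimes2k}$ and $z_b^{\otimes2k}$. This gives

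$$\mathrm E(z_b'W)^{2k}\le\langle\mathrm EW^{\otimes2k},\mathrm Ez_b^{\otimes2k}\rangle+CuT^kx^{k(1+\gamma)}\lesssim T^{k-s}x^{k(1+\gamma)}.$$

By the conditional Jensen inequality, the same bound holds with $d_b$ in place of $z_b$. The contribution to (6.9) is thus at most

$$t^{2-2k}\,\mathrm E(d_b'W)^{2k}\lesssim x^{2-s+k\gamma}=x^{2-s}x^{1-\gamma}\le F_bx^{2-s}.$$

This proves (6.9). Summing over $b$ completes the proof. □

### 6.4. Proofs of the optimality results

Write $M=M_n(h)$ and

$$\rho(h)=nR_n(h)=\|(I-M)\mu\|^2+\operatorname{tr}M'M\Omega.$$

If $GC_L(h)$ denotes (1.2), then

$$nGC_L(h)-\|e\|^2=nL_n(h)+2e'(I-M)\mu-2(e'Me-\operatorname{tr}M\Omega),$$

$$nL_n(h)=\rho(h)-2e'M'(I-M)\mu+(e'M'Me-\operatorname{tr}M'M\Omega).$$

As in Li (1987), it suffices to show that the two linear forms and the two centered quadratic forms are $o_p(\rho(h))$ uniformly in $h$. For then

$$nGC_L(h)-\|e\|^2=\rho(h)(1+o_p(1)),\qquad nL_n(h)=\rho(h)(1+o_p(1))\tag{6.10}$$

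uniformly, and (1.1) follows.

*Proof of Theorem 2.2.* By (A.1) and (M.2), the coefficient vectors of the linear forms have squared norms $\lesssim\rho(h)$. The matrices $M$ and $M'M$ have bounded norms and squared Frobenius norms $\lesssim\rho(h)$. By (A.3), $\inf_h\rho(h)\ge1$ for large $n$.

Lemma 6.3 and Theorem 2.1, with $\kappa=s$, show that each of the four forms exceeds $\varepsilon\rho(h)$ in absolute value with probability at most $C_\varepsilon\rho(h)^{1-s}\le C_\varepsilon\rho(h)^{-m}$. Sum over $h$ and use (A.3). □

Theorem 2.3 requires a bound that remains valid for $1<s<2$.

**Lemma 6.5.** *Suppose $s>1$. There is $\beta\in(0,1)$ such that, if $0\preceq A\preceq I$, $\operatorname{tr}A\le r$ and $r\ge1$, then*

$$\mathrm E|e'Ae-\operatorname{tr}A\Omega|\lesssim r^{1-\beta}.$$

*Proof.* Take $T=r^{1/4}$. Lemma 6.2 and the Cauchy–Schwarz inequality give $\mathrm E|e'Ae-d'Ad|\lesssim rT^{(1-s)/2}$.

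The terms of $d'Ad$ with $|b-c|\ge2$ form two martingales. Their total variance is

$$\lesssim T\sum_b\mathrm E\Big\|\sum_{c\le b-2}A_{bc}d_c\Big\|^2\lesssim T\|A\|_F^2\le Tr.$$

Since $2\|A_{bc}\|\le\operatorname{tr}A_{bb}+\operatorname{tr}A_{cc}$, we have $\sum_{|b-c|\le1}\|A_{bc}\|\le3r$. By (6.5), replacing $d$ by $\bar e$ in the terms with $|b-c|\le1$ therefore changes their sum by $\lesssim rTu$ in $L^1$.

After this replacement the sum is $\sum_bY_b$, with $Y_b$ as in (6.8). Its variance is $\lesssim T^2r$, by (6.1), the bound $|Y_b|\lesssim TF_b^{1/2}$, and $a>1$. Hence $e'Ae$ is within $O(rT^{(1-s)/2}+Tr^{1/2})$ of a constant in $L^1$. It is then within twice that distance of its mean. □

*Proof of Theorem 2.3.* For projections, $M'(I-M)=0$ and $M'M=M$, so only two forms remain. Pad each list of regressors with zero vectors, so that $M_n(h)$ is defined for every nonnegative integer vector $h$. For $r\ge1$, let $\mathscr H(r)=\{h\in\mathscr H_n:\rho(h)\le r\}$. By (M.2), this set lies in $[0,r/c_0]^D$.

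Cover this cube by a grid of mesh $\lceil r^{1-\beta/(2D)}\rceil$, which has $O(r^{\beta/2})$ points. By Lemma 6.5, the expected maximum of $|e'Me-\operatorname{tr}M\Omega|$ over the grid is $\lesssim r^{1-\beta/2}$. Both $e'M_n(h)e$ and its mean are nondecreasing in each coordinate of $h$. Across one grid cell the mean changes by at most $D\|\Omega\|$ times the mesh. Therefore

$$\mathrm E\max_{\mathscr H(r)}|e'Me-\operatorname{tr}M\Omega|\lesssim r^{1-\beta/(2D)}.\tag{6.11}$$

The vectors $v_h=(I-M_n(h))\mu$, $h\in\mathscr H(r)$, have squared norms at most $r$. They all lie in one subspace of dimension $O(r)$, spanned by $\mu$ and the first $\lfloor r/c_0\rfloor$ members of each list. With $T=r^{1/4}$, Lemma 6.2 therefore gives

$$\mathrm E\max_h|v_h'(\tilde e+g)|\lesssim rT^{(1-s)/2}.$$

There are $O(r^D)$ such vectors. Azuma's inequality, applied to the even and odd blocks, gives $\mathrm E\max_h|v_h'd|\lesssim(Tr\log2r)^{1/2}$.

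Both forms thus have expected maximum $\lesssim r^{1-\beta'}$ over $\mathscr H(r)$, for some $\beta'>0$. Sum over the dyadic shells $r/2<\rho(h)\le r$. The expected supremum of each absolute form divided by $\rho(h)$ is then $\lesssim(\inf_h\rho(h))^{-\beta'}$, which tends to zero. □

*Proof of Theorem 3.1.* (a) Theorem 2.2 for the delete-one class gives $\tilde R_n(\hat h_c)/\inf_h\tilde R_n(h)\xrightarrow{p}1$. Condition (A.10), applied to a minimizer of $R_n$, gives

$$\inf_h\tilde R_n(h)\le(1+o(1))\inf_hR_n(h)\to0.$$

It also implies that $\tilde R_n/R_n\to1$ uniformly on $\{h:\tilde R_n(h)\le2\inf\tilde R_n\}$. This proves the risk statement in (1.1). The loss statement follows from (6.10).

(b) Let $m_i$ be the diagonal elements of $M$, and let $\hat e=y-My$. Uniformly in $h$, $n$ times the CV criterion equals

$$\sum_i\hat e_i^2/(1-m_i)^2=\|\hat e\|^2+(2+o(1))\sum_im_i\hat e_i^2.$$

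The square roots of $\sum m_i\hat e_i^2$ and $\sum m_ie_i^2$ differ by at most $(nL_n(h)\max_im_i)^{1/2}=o_p(\rho(h)^{1/2})$.

The proof of (6.11) also applies to the matrices $\operatorname{diag}(m_1,\dots,m_n)$. As $\Omega$ is diagonal, it gives $\sum m_ie_i^2=\operatorname{tr}M\Omega+o_p(\rho(h))$ uniformly. Since $\operatorname{tr}M\Omega\le\rho(h)$, the CV and $GC_L$ criteria differ by $o_p(R_n(h))$ uniformly. Now use (6.10). □

### 6.5. Proofs of the lower bounds

*Proof of Theorem 4.1.*

*Step 1: the errors.* Put $\theta=2^{-(a+1)+2a/q}$. The condition $s\ge1$ is equivalent to $\theta\le1/4$.

For $j\ge1$, let $\phi_j^+$ equal $1$ on $\{1,\dots,2^j\}$. Let $\phi_j^-$ equal $1$ on the first half of this set and $-1$ on the second half. Both vanish elsewhere. A *pulse* of level $j$ is a sequence

$$i\mapsto\epsilon\,2^{ja/q}\phi_j^{\pm}(i-t),\qquad t\in\mathbb Z,\quad\epsilon\in\{-1,1\}.$$

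Its sum of squares is $T_j=2^{ja/s}$.

Give each pulse an independent Poisson multiplicity. The mean multiplicity is $\frac122^{-j(a+1)}$ for shape $\phi_j^-$ and $\frac12(1-4\theta)2^{-j(a+1)}$ for shape $\phi_j^+$. Let $e$ be the sum of the pulses, counted with multiplicity, plus an independent iid $N(0,1)$ sequence.

The expected number of level-$j$ pulses covering a given time is at most $2\cdot2^{-ja}$. Hence $e$ is well defined, strictly stationary and symmetric. Its variance is finite because $2\theta<1$.

Let $\psi_j^\pm(k)=\sum_i\phi_j^\pm(i)\phi_j^\pm(i+k)$ and $\psi_0^+(k)=1\{k=0\}$. The cross terms between the two halves cancel in $\psi_j^++\psi_j^-$, so $\psi_j^++\psi_j^-=4\psi_{j-1}^+$. The autocovariance of the pulse component is therefore

$$\sum_{j\ge1}\theta^j\{(1-4\theta)\psi_j^+(k)+\psi_j^-(k)\}=\sum_{j\ge1}\{4\theta^j\psi_{j-1}^+(k)-4\theta^{j+1}\psi_j^+(k)\}=4\theta\,1\{k=0\}.$$

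Thus $\Omega=\sigma^2I_n$ with $\sigma^2=1+4\theta\in(1,2]$.

To check mixing, delete the pulses that meet both $(-\infty,0]$ and $[k,\infty)$. This makes the past and the future independent. The probability that any pulse is deleted is $\lesssim\sum_{2^j>k}2^{-ja}\lesssim k^{-a}$. Hence $\alpha(k)\lesssim k^{-a}$.

To check the tails, let $x\ge1$. A pulse of height greater than $x$ covers time $0$ with probability $\lesssim x^{-q}$. For a fixed $p>q$, Rosenthal's inequality bounds the $p$th absolute moment of the rest of $e_0$ by a constant times

$$1+\sum_{j:\,2^{ja/q}\le x}2^{-ja}2^{jap/q}\lesssim x^{p-q}.$$

Markov's inequality completes the verification of (M.1).

*Step 2: the estimators and the means.* Divide time into consecutive stages $\nu=1,2,\dots$, with stage $\nu$ ending at $n_\nu$. Stage $\nu$ uses a level $j=j_\nu\ge4$. Choose the levels so that $T_{j_1}\ge1024$ and $\sum_{\nu'<\nu}T_{j_{\nu'}}=o(T_{j_\nu})$. Suppressing $\nu$, put

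$$r=2\lceil T_j/32\rceil,\qquad N=\lceil r^{s-1}\rceil.$$

Then $r\ge64$, $T_j\le16r$ and $T_j/r\to16$.

The stage begins with $r$ observations at which $\mu_i=1$. These are followed by $N$ regions, each made of $r$ consecutive cells of length $2^j/16$.

Call a pulse *admissible* if it has level $j$, shape $\phi_j^-$, sign $\epsilon=1$, and support in the second half of one of the regions. The set $\mathscr M$ consists of the sequences that, on the union of the regions of each stage, equal either zero or a single admissible pulse.

For $n_\nu\le n<n_{\nu+1}$, define the class from stage $\nu$ as follows.

- If $s>1$, let $M_n(0)=0$. For $h=1,\dots,N$, let $M_n(h)$ project onto the cell indicators of region $h$. Call $h=0$ *small* and the other indices *large*.
- If $s=1$, so that $N=1$, let $M_n(h)$ project onto the first $h$ cell indicators, for $h=0,\dots,r$. Call $h$ *small* if $h\le r/2$ and *large* otherwise.

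No estimator fits the first $r$ observations of the stage. Hence $\rho(h)\ge r$ for all $h$, which proves (a).

*Step 3: the cost of a wrong choice.* Let $n=n_\nu$. The sum of $\mu_i^2$ outside the regions of stage $\nu$ is $r(1+o(1))$, uniformly over $\mathscr M$.

Suppose the mean has no pulse in this stage. Then $h=0$ has total loss and total risk $r(1+o(1))$. For a large $h$, conditionally on the pulses in the errors, $\|M_n(h)e\|^2$ is noncentral chi-squared with at least $r/2$ degrees of freedom. It is below $r/3$ with probability exponentially small in $r$. The number of indices is polynomial in $r$. So, with probability tending to one, every large $h$ has both ratios in (b) at least $5/4$.

Suppose the mean has a pulse in this stage. Every small $h$ then has total loss and total risk at least $T_j+r=(17+o(1))r$. Let $P$ be the projection onto all cell indicators of the region containing the pulse. The pulse is constant on all but at most three cells, so its residual from $P$ has sum of squares at most $3T_j/16\le3r$.

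The total risk of $P$ is thus at most $(6+o(1))r$. By Markov's inequality, $\|Pe\|^2\le4r$ with probability at least $1/2$, and then the total loss of $P$ is at most $(8+o(1))r$. On this event, for large $\nu$, every small $h$ has both ratios at least $5/4$.

*Step 4: the two cases cannot be distinguished.* Put a prior on $\mathscr M$ under which the stages are independent. In each stage a pulse is present with probability $1/2$, and it is then uniform over the admissible pulses. Condition on the means in all stages other than $\nu$. Let $\Pr_0$ and $\Pr_1$ denote the laws without and with a pulse in stage $\nu$.

Each region has at least $r2^j/64$ admissible pulses. Their total multiplicity $Z$ in the errors is therefore Poisson with mean

$$\lambda\ge Nr2^{-ja}/128=NrT_j^{-s}/128\ge16^{-s}/128.$$

Under $\Pr_1$, the observations have the law obtained from $\Pr_0$ by increasing the multiplicity of one uniformly chosen admissible pulse by one. For the array of multiplicities, this change has likelihood ratio $Z/\lambda$, whose second moment is $1+1/\lambda$. The Cauchy–Schwarz inequality gives

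$$\Pr\nolimits_1(\hat h\text{ is large})^2\le(1+1/\lambda)\Pr\nolimits_0(\hat h\text{ is large}).$$

Consequently, either $\Pr_0(\hat h\text{ is large})\ge\lambda/(16(1+\lambda))$ or $\Pr_1(\hat h\text{ is small})\ge3/4$. By Step 3, in either case the event in (b) has probability bounded away from zero under the corresponding law, for all large $\nu$.

The prior average of its probability at $n=n_\nu$ is therefore bounded away from zero. By the reverse Fatou lemma, the upper limit of this probability is positive for some fixed member of $\mathscr M$. □

*Proof of Corollary 4.1.* Sufficiency is given by Theorems 2.2 and 2.3. For necessity, note that increasing $a$ or $q$ only strengthens (M.1). If $s<m+1$, increase them until $1<s<m+1$ and apply Theorem 4.1. If $s\le1$, increase $a$ to $q/(q-2)$ and apply the case $s=1$. □

*Proof of the remark after Theorem 2.1.* Use the errors of Step 1. Let $A$ project onto the indicator of an interval of length $2^{j-2}$, so that $\|A\|_F=1$. With probability of order $2^{-ja}=T_j^{-s}$, exactly one pulse of shape $\phi_j^-$ covers this interval with its first half. The rest of $e$ is independent of such pulses and symmetric. Hence

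$$\Pr(e'Ae\ge T_j/4)\gtrsim T_j^{-s}.$$

Since $\operatorname{tr}A\Omega\le2$, the $p$th absolute moment of the centered form is unbounded in $j$ for every $p>s$. □

## References

Andrews, D.W.K., 1991, Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors, Journal of Econometrics 47, 359–377.

Baraud, Y., 2000, Model selection for regression on a fixed design, Probability Theory and Related Fields 117, 467–493.

Caron, E., J. Dedecker and B. Michel, 2021, Gaussian linear model selection in a dependent context, Electronic Journal of Statistics 15, 4823–4867.

Cheng, T.-C.F., C.-K. Ing and S.-H. Yu, 2015, Toward optimal model averaging in regression models with time series errors, Journal of Econometrics 189, 321–334.

Findley, D.F. and C.-Z. Wei, 1993, Moment bounds for deriving time series CLT's and model selection procedures, Statistica Sinica 3, 453–480.

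Herrndorf, N., 1983, Stationary strongly mixing sequences not satisfying the central limit theorem, Annals of Probability 11, 809–813.

Li, K.-C., 1987, Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set, Annals of Statistics 15, 958–975.

Merlevède, F., M. Peligrad and S. Utev, 1997, Sharp conditions for the CLT of linear processes in a Hilbert space, Journal of Theoretical Probability 10, 681–693.

Pinelis, I., 1994, Optimum bounds for the distributions of martingales in Banach spaces, Annals of Probability 22, 1679–1706.

Rio, E., 2017, Asymptotic theory of weakly dependent random processes (Springer, Berlin).

Whittle, P., 1960, Bounds for the moments of linear and quadratic forms in independent variables, Theory of Probability and its Applications 5, 302–305.

Xiao, H. and W.B. Wu, 2012, Covariance matrix estimation for stationary time series, Annals of Statistics 40, 466–493.

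Yaskov, P., 2015, Variance inequalities for quadratic forms with applications, Mathematical Methods of Statistics 24, 309–319.

Zhang, X., A.T.K. Wan and G. Zou, 2013, Model averaging by jackknife criterion in models with dependent data, Journal of Econometrics 174, 82–94.
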